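# A polynomial-time approximation to optimal masking with re-identification probability 1/k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Microaggregation is used to keep the probability of re-identification at most $1/k$ with as little information loss as possible. We pursue this goal over all masking methods, deterministic or randomized, that publish one record per respondent. Every link between a respondent and a record must have posterior probability at most $1/k$ for a snooper whose prior knowledge consists of the method and all original quasi-identifiers. For $p$ numerical attributes, with loss measured by the sum of Euclidean distances or of their squares, we give a polynomial-time algorithm that meets the bound $1/k$ exactly. Its expected loss is at most $\min\{2,\,1+O(k^{-1/(10p+12)})\}$ times the optimum. The same ratio holds against optimal microaggregation, although the released file need not be $k$-anonymous. For sums of squares and every fixed $p\ge 8$, we show that the ratio $1+k^{-9/p}$ is NP-hard to achieve. In that case the best polynomial-time ratio for growing $k$ is $1+k^{-\Theta(1/p)}$, unless P = NP.

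*Keywords:* Statistical disclosure control; Microdata protection; Microaggregation; Data swapping; Probabilistic $k$-anonymity; Approximation algorithms

## 1. Introduction

A data protector who releases individual records must distort them enough to prevent re-identification, and no more than necessary. Statistical disclosure control (SDC) offers several ways to do so, including microaggregation, swapping and noise addition. These are usually compared with each other by experiment.

Domingo-Ferrer, Sebé and Solanas [1] gave the first approximation bounds for multivariate microaggregation valid for every group size $k$. Their motivation was that $k$ fixes an acceptable risk $1/k$, after which only information loss remains to be minimized. This motivation leads to a question that is not confined to one method. *What is the least loss at which any masking method achieves risk $1/k$, and how closely can it be approached in polynomial time?*

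### 1.1. Masking concepts

Let $x_1,\dots,x_n\in\mathbb R^p$ be the quasi-identifiers of $n$ respondents, and let $k$ be an integer with $2\le k\le n$. A *masking method* produces a random list $y_1,\dots,y_n\in\mathbb R^p$ and a secret random permutation $\pi$. Their joint distribution may depend on the dataset in any way. Respondent $i$ is published as record number $\pi(i)$, with quasi-identifiers $y_{\pi(i)}$. The *loss* is
$$\mathbb E\sum_i |x_i-y_{\pi(i)}|^q,\qquad q\in\{1,2\}.$$
The two values of $q$ give the two criteria of [1], the sum of Euclidean distances and the sum of squares (SSE).

**Definition 1.** A method is *$k$-safe* if, almost surely,
$$\Pr(\pi(i)=j\mid y_1,\dots,y_n)\le 1/k\qquad\text{for all } i,j.$$
The least loss of a $k$-safe method is denoted by OPT.

The snooper is thus granted the method and every $x_i$, in the spirit of the maximum-knowledge intruder of [2]. He is assumed to have no prior information on the confidential attributes or on $\pi$. Definition 1 is a posterior form of probabilistic $k$-anonymity [3].

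### 1.2. Basics of microaggregation

Microaggregation [4] partitions the records into groups of size at least $k$ and replaces each record by the centroid of its group. With records shuffled inside groups, it is $k$-safe. Hence OPT is at most the loss of optimal microaggregation.

Optimal microaggregation is NP-hard [5]. The ratios in [1] are $O(k^2)$ for distances and $O(k^3)$ for SSE, and that paper asks for ratios $O(k)$ or $O(1)$. Ratio 2 is known for $k=2$ [6]. For distances, large constant ratios follow from lower-bounded facility location [7,8]. For squared distances, [9] gives constant ratios when a record may be counted in several groups. Recent heuristics are discussed in [10].

All these results use a clustering as the benchmark. The optimal partition can be far worse than OPT.

**Example 1.** Take $k-1$ records equal to 0 and $k-1$ equal to 1. Microaggregation must form a single group, with SSE $(k-1)/2$. Instead, publish $k-1$ values $1/k$ and $k-1$ values $1-1/k$. Assign each side to its nearer values in random order, and with probability $1-1/k$ exchange one random respondent from each side. Every link has probability at most $1/k$, and the loss is $2(k-1)^2/k^2$. This is smaller by a factor greater than $k/4$.

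### 1.3. Masking and k-anonymity

A $k$-safe file need not contain $k$ copies of each published vector, as $k$-anonymity [11] requires. The idea of replacing disjoint groups by a regular bipartite graph of possible links, and drawing a random matching from it, is due to Wong, Mamoulis and Cheung [12]. Related models for generalization and suppression appear in [13–15]. We know of no earlier bound that approaches the optimum over all $k$-safe methods for multivariate numerical data.

### 1.4. Contribution and plan of this paper

Theorem 1 gives a polynomial-time $k$-safe method with ratio $\min\{2,\,1+O(k^{-1/(10p+12)})\}$ to OPT, for both criteria. The factor 2 is elementary. The main result is that the ratio tends to 1 whenever $p=o(\log k)$, with no relaxation of $1/k$ and no records added or withheld. Theorem 2 shows that, for SSE and fixed $p\ge8$, the exponent has the right order unless P = NP.

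The main obstacle is the exact bound $1/k$. In Example 1, relaxing it to $1/(k-1)$ makes the loss zero. The optimum can therefore be decided by a few records, and rounding errors of one record cannot be neglected even for large $k$.

Section 2 reformulates the problem and introduces two procedures. Section 3 describes the algorithm, and Section 4 bounds its error. Section 5 gives the hardness result, and Section 6 concludes. The lemmata are proved in the Appendix.

## 2. Background: Doubly stochastic matrices with bounded entries

A *plan* consists of points $y_1,\dots,y_n$ and a doubly stochastic matrix $A$. Row $i$ is located at $x_i$, and column $j$ at $y_j$. Its cost is
$$\operatorname{cost}(A)=\sum_{i,j}A_{ij}|x_i-y_j|^q .$$
The plan is *admissible* if all entries are at most $1/k$. The *excess* of a set of entries is the sum of $(A_{ij}-1/k)_+$ over that set.

**Lemma 1.** *OPT is the minimum cost of an admissible plan. Every admissible plan yields, in polynomial time, a $k$-safe method whose loss equals its cost.*

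Fixing $y_j=x_j$ amounts to swapping records. The best such plan is found by one minimum-cost flow computation.

**Lemma 2.** *The best admissible plan with $y_j=x_j$ costs at most $2\,\mathrm{OPT}$.*

A *fractional plan* consists of finitely many centers $c\in\mathbb R^p$ and numbers $\varphi(i,c)\ge0$ satisfying
$$\sum_c\varphi(i,c)=1,\qquad \varphi(i,c)\le m_c/k,\qquad\text{where } m_c=\sum_i\varphi(i,c). \tag{1}$$
Its cost is $\sum\varphi(i,c)|x_i-c|^q$. The *mass* $m_c$ need not be an integer. Centers of mass zero are discarded.

**Lemma 3.** *For $0<\varepsilon\le1$, a fractional plan of cost $F\le(1+2\varepsilon)^q\,\mathrm{OPT}$ can be computed in time polynomial in the input size and $(13/\varepsilon)^p$.*

Two procedures will be used to remove excess. The first is a standard grouping step (compare [16]). Its input is a scale $s\ge0$ and a family of points with radii $r_j$, such that at least $h$ points of the family lie within $r_j$ of point $j$.

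**Procedure 1** (*Group*).

1. Among the points with $r_j\le s$, choose a maximal set with pairwise distances greater than $2s$.
2. Let $D_s$ consist of the points within distance $s$ of some point with $r_j\le s$.
3. Partition $D_s$ by attaching each of its points to the nearest chosen point.

Every point of $D_s$ is within $3s$ of a chosen point, and every chosen point receives all points within $s$ of it. So the groups have at least $h$ points and diameter at most $6s$. Also, $D_s$ grows with $s$.

The second procedure acts on a doubly stochastic matrix, a set $G$ of columns and a set $I$ of rows. Write $A_i(G)=\sum_{j\in G}A_{ij}$.

**Procedure 2** (*Level*).

1. In each row of $I$, within $G$, move mass from entries above $1/k$ to entries below $1/k$, without crossing $1/k$. Stop when one of the two kinds is exhausted.
2. While there are columns $j,j'\in G$ with sums $1+a$ and $1-b$, where $a,b>0$, move total mass $\min(a,b)$ from $j$ to $j'$. In each row $i$, move at most $(A_{ij}-A_{ij'})_+$.

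**Lemma 4.** *LEVEL returns a doubly stochastic matrix and increases the excess of no row. Each row $i\in I$ ends with excess $(A_i(G)-|G|/k)_+$ on $G$. The mass moved is at most twice the initial excess of $I\times G$.*

## 3. An approximation algorithm for optimal masking

Put
$$\varepsilon=k^{-1/(10p+12)}.$$
The procedures of this section are used only when $\varepsilon\le1/100$. They start from a fractional plan of cost $F$.

For $u\in\mathbb R^p$, consider closed balls around $u$ and define the following radii:

- $\rho_X(u)$ is the least radius enclosing at least $k$ records.
- $\rho_Y(u)$ is the least radius enclosing center mass at least $k$.
- $\rho(u)=\max(\rho_X(u),\rho_Y(u))$.
- $\sigma(u)$ is the least radius enclosing both more than $k/2$ records and center mass more than $k/2$.

All four functions are 1-Lipschitz. At a record, $\rho_X$ is the nearest-neighbor distance on which the analysis of [1] rests.

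**Procedure 3** (*Cells*).

1. Sort the locations of records and centers by increasing $\sigma/\rho$, with $0/0=0$.
2. Take each location $u$ in turn. If an earlier *leader* $z$ satisfies $|u-z|\le\varepsilon\rho(z)$, put $u$ in the cell of $z$. Otherwise make $u$ the leader of a new cell.

For a cell $S$, let $z_S$ be its leader and $\rho_S=\rho(z_S)$. Let $n_S$ be its number of records and $N_S$ its center mass. Let $f(S,T)$ be the sum of $\varphi(i,c)$ over records in $S$ and centers in $T$. By (1),
$$f(S,T)\le n_SN_T/k. \tag{2}$$
Define $\mathrm{in}_T=\sum_{S\ne T}f(S,T)$ and $\mathrm{out}_T=\sum_{S\neq T}f(T,S)$.

**Procedure 4** (*Round*).

1. For each cell $T$ with $N_T>0$, choose among its centers a point $y_T$ minimizing
$$\sum_{S:\,n_S>0}\frac{f(S,T)}{n_S}\sum_{i\in S}|x_i-y_T|^q.$$
2. Write $f$ as a convex combination of integer tables $f'$ with row sums $n_S$. In each table, every $f'(S,T)$, $\mathrm{in}'_T$ and $N'_T$ must be the floor or the ceiling of its original value.
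3. For each $f'$, form a plan $A$ with $N'_T$ columns at $y_T$. Spread $f'(S,T)$ uniformly over the rows of $S$ and the columns of $T$.

Step 2 is unbiased controlled rounding, familiar from tabular protection [17]. It is possible because the listed quantities are arc flows in a network: the off-diagonal entries of column $T$ are routed through one auxiliary node. A flow polytope with integer bounds has integer vertices.

The plans obtained need not be admissible. Below, $\lceil r\rceil_2$ is the least integer power of two that is at least $r$, and $\lceil0\rceil_2=0$.

**Procedure 5** (*Repair*).

1. Give each column of cell $T$ the radius $6\rho_T$. For a record $i\in S$, put $s_i=\lceil6\varepsilon\rho_S\rceil_2$. For each distinct value $s$ of the $s_i$, in increasing order, GROUP the columns at scale $s$ and LEVEL each group with $I=\{i:s_i=s\}$.
2. Give each row $i\in S$ the radius $2\rho_S$, and put $s'_i=\lceil2\rho_S\rceil_2$. For each distinct value $s$ of the $s'_i$, in increasing order, GROUP the rows at scale $s$. LEVEL each group in the transposed matrix, with $I$ the set of all columns.

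**Algorithm** (*Mask-Approx*).

1. Compute the swapping plan of Lemma 2. If $\varepsilon>1/100$, go to Step 4.
2. Compute the fractional plan of Lemma 3. Call CELLS and ROUND.
3. Call REPAIR on every plan returned by ROUND.
4. Mask the data with the cheapest admissible plan found, using Lemma 1.

### 3.1. Computational complexity of the Mask-Approx algorithm

Step 1 is a flow problem with $O(n^2)$ arcs. If Step 2 is reached, then $(13/\varepsilon)^p\le\varepsilon^{-2p}\le k$, so there are polynomially many centers and cells. By the constructive form of Carathéodory's theorem, ROUND needs only polynomially many tables. Each step of REPAIR uses at most $n$ scales, and each iteration in Step 2 of LEVEL restores one column sum. The running time is thus polynomial, with an exponent independent of $k$ and $p$.

We treat square roots and $\varepsilon$ as exact. Rational approximations affect only the $O(\varepsilon)$ terms below and, for $q=1$, add an arbitrarily small amount to the factor 2.

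## 4. Approximation error vs optimal masking

Three lemmata lead to the bound. In them, $A$ is a plan from ROUND, drawn with the weights of the convex combination. Constants in $O(\cdot)$ are absolute.

**Lemma 5.** $\mathbb E\operatorname{cost}(A)\le(1+O(\varepsilon))F$.

The excess of the block $(S,T)$ of $A$ is
$$v(S,T)=\bigl(f'(S,T)-n_SN'_T/k\bigr)_+ .$$
Define
$$V=\sum_{S,T}v(S,T)\rho_S^q,\qquad V'=\sum_{S,T:\ \rho_T>\varepsilon\rho_S}v(S,T)\rho_S^q .$$

**Lemma 6.** $\mathbb EV=O(F)$ *and* $\mathbb EV'=O(\varepsilon^qF)$.

**Lemma 7.** *REPAIR turns $A$ into an admissible plan $A^*$ with*
$$\operatorname{cost}(A^*)^{1/q}\le(1+O(\varepsilon))\operatorname{cost}(A)^{1/q}+O\bigl(\varepsilon V^{1/q}+V'^{\,1/q}\bigr).$$

By Jensen's inequality, these lemmata give $\mathbb E[\operatorname{cost}(A^*)^{1/q}]\le(1+O(\varepsilon))F^{1/q}$. By Lemma 3, the cheapest repaired plan therefore costs at most $(1+O(\varepsilon))\mathrm{OPT}$. If $\varepsilon>1/100$, Lemma 2 gives the ratio $2\le1+100\varepsilon$. This proves the following.

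**Theorem 1** (*Bound for optimal masking*). *There is an absolute constant $C$ with the following property. For every dataset in $\mathbb R^p$, every integer $2\le k\le n$ and $q\in\{1,2\}$, Algorithm Mask-Approx runs in polynomial time, is $k$-safe, and has loss at most*
$$\min\bigl\{2,\ 1+Ck^{-1/(10p+12)}\bigr\}\cdot\mathrm{OPT}.$$
*In particular, the same ratio holds against optimal microaggregation.*

## 5. Hardness of a substantially smaller error

Let $q=2$, fix $p\ge8$, and put $d=\lfloor p/2\rfloor-1$. Then $d\ge3$ and $d\ge p/3$.

Given a set $R\subseteq\{1,\dots,N\}^2$, it is NP-hard to compute the maximum number $K$ of disjoint $2\times2$ squares contained in $R$ [18]. We may assume $K\ge1$. Let $L=C_dN^6$, where $C_d$ is a sufficiently large integer depending only on $d$, and put
$$k=4L^d,\qquad \delta=\frac{1-\cos(2\pi/L)}{2d},\qquad g=\frac{\delta}{10^7N^4},\qquad h=\sqrt{9/16+g}.$$
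Since $\delta=\Theta(L^{-2})$, a large $C_d$ ensures
$$g/N^2\ge2L^{-3},\qquad\text{and hence}\qquad gk\ge8N^2. \tag{3}$$

For $\theta\in(2\pi/L)\{0,\dots,L-1\}^d$, define the unit vector
$$u_\theta=d^{-1/2}(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_d,\sin\theta_d).$$
These vectors sum to zero. For every $\tau\in R$ and every $\theta$, the dataset contains

- one *satellite* $x=(\tau,\ u_\theta/4)$;
- its *crowd*, consisting of $k$ records at $\hat x=(\tau,\ (1/4+h)u_\theta)$.

The dataset has polynomial size and uses $2d+2\le p$ attributes. Let $M=|R|k/4$ be the number of satellites.

A satellite can hide in its crowd at cost about $h^2$. The $k$ satellites over a $2\times2$ square can hide among themselves and save $g$ each. Using a square fractionally does not pay, because it leaves a non-integer mass at many crowds.

**Lemma 8.** *For this dataset, with $\mathrm{SSE}_{\rm opt}$ the loss of optimal microaggregation,*
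$$h^2M-gk(K+1/4)\le\mathrm{OPT}\le\mathrm{SSE}_{\rm opt}\le h^2M-gkK .$$

By (3), $k^{-9/p}h^2M\le L^{-3}kN^2/4\le gk/8$. Thus any number between OPT and $(1+k^{-9/p})\mathrm{SSE}_{\rm opt}$ determines $K$. This remains true after rounding the coordinates to $O(\log n)$ bits, because moving each record by at most $\eta$ changes the square root of any cost by at most $\eta\sqrt n$.

**Theorem 2** (*Hardness*). *Let $q=2$, let $p\ge8$ be fixed, and let $k$ be part of the input. It is NP-hard to approximate OPT within the factor $1+k^{-9/p}$. It is also NP-hard to find an admissible plan whose cost is at most this factor times the loss of optimal microaggregation.*

## 6. Practical implications and conclusions

Suppose the aim of microaggregation is the risk bound of Definition 1. Then one flow computation comes within a factor 2 of every masking method, for any $k$ and $p$. For fixed $p$, the ratio of Mask-Approx tends to 1 as $k$ grows. For SSE and $p\ge8$, the best possible rate is $k^{-\Theta(1/p)}$ unless P = NP. The linear program behind Lemma 3 also gives a lower bound against which any $k$-safe heuristic can be evaluated.

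There are three limitations. First, the constants are not optimized and no experiments were run. For the values of $k$ used in practice, the guarantee is the factor 2. Second, Theorem 1 does not produce a partition, so it does not apply where $k$-anonymity itself is mandated. Third, Definition 1 does not cover a snooper who already knows some true links. If $\pi$ is drawn from few permutations, such links may reveal many others. Any distribution of $\pi$ with marginals $A$ has the same loss and is $k$-safe, and choosing one that resists this snooper is left open.

## Appendix. Proofs

Lemmas 1–4 are proved first. Auxiliary Lemma 9 then serves Lemma 5, and Lemmas 10 and 11 serve Lemma 6. Lemma 7 follows. Finally, Lemma 12 serves Lemma 8.

We repeatedly use a consequence of Minkowski's inequality. Suppose portions of mass $\mu_a$ in a plan or fractional plan are reassigned, and the two endpoints of portion $a$ are displaced by at most $\lambda_a$ in total. Then
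$$(\text{new cost})^{1/q}\le(\text{old cost})^{1/q}+W^{1/q},\qquad W=\sum_a\mu_a\lambda_a^q. \tag{4}$$
We call $W$ the *work*.

**Proof** (*Lemma 1*). Given the list published by a $k$-safe method, the posterior probabilities form an admissible matrix. Its cost is the conditional loss.

Conversely, write an admissible $A$ as a convex combination of permutation matrices, by Birkhoff's theorem, and draw $\pi$ accordingly. The list is constant, so the posterior is $A$.

For fixed points $y_j$, flow integrality gives an optimal matrix with entries in $\{0,1/k\}$. There are finitely many such matrices, so the minimum is attained. □

**Proof** (*Lemma 2*). Let $A$ be an optimal plan. The matrix $AA^{\mathsf T}$ is doubly stochastic with entries at most $1/k$. As a swapping plan it costs $\sum_j\mathbb E|X_j-X'_j|^q$, where $X_j,X_j'$ are independent records drawn according to column $j$. Each term is at most $2\,\mathbb E|X_j-y_j|^q$. This follows from the triangle inequality for $q=1$ and from the variance identity for $q=2$. □

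**Proof** (*Lemma 3*). We use grids of candidate centers, as in [19]. Include every record. For every record $x$, every distance $\Delta>0$ between two records, and every power of two $r\in[\Delta/(2k),2\Delta]$, include the points within $2r$ of $x$ in a grid of mesh $\varepsilon r/\sqrt p$. By volume, each grid contributes at most $(13/\varepsilon)^p$ points. Minimize the cost subject to (1), which is a linear program.

Take an optimal plan with entries in $\{0,1/k\}$. Suppose column $j$ costs $b^q$ and its $k$ records have diameter $\Delta$. Then $\Delta/(2k)\le b\le\Delta$, and some record lies within $b$ of $y_j$. If $b=0$, then $y_j$ is a candidate. Otherwise, the scale $r\in[b,2b)$ supplies a candidate within $2\varepsilon b$ of $y_j$. Move each column to its candidate and merge coinciding columns. This preserves (1), and (4) gives the bound. □

**Lemma 9.** *Summing over the pairs $(i,c)$ with $|x_i-c|\le\rho(x_i)/3$,*
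$$\sum\bigl(m_c/k-\varphi(i,c)\bigr)\rho(x_i)^q\le4F .$$

**Proof.** Pairs with $\rho(x_i)=0$ contribute nothing. Suppose first that $\rho(x_i)=\rho_Y(x_i)>0$. The open ball of this radius around $x_i$ has center mass less than $k$. Hence the sum of $m_c/k-\varphi(i,c)$ over centers in the ball is at most the mass that $i$ sends outside it. That mass travels at least $\rho(x_i)$, so these pairs contribute at most $F$ in total.

For the other pairs, $\rho_X(c)\ge\frac23\rho(x_i)>|x_i-c|$. The open ball of radius $\rho_X(c)$ around $c$ has fewer than $k$ records. Hence the sum of $m_c/k-\varphi(i,c)$ over records in the ball is at most the mass that $c$ receives from outside it. These pairs contribute at most $(3/2)^qF$. □

**Proof** (*Lemma 5*). For $i\in S$ and $c\in T$, put
$$\bar\varphi(i,c)=\frac{f(S,T)\,m_c}{n_SN_T}.$$
Since $\mathbb Ef'=f$, the choice of $y_T$ gives $\mathbb E\operatorname{cost}(A)\le\operatorname{cost}(\bar\varphi)$. We transform $\varphi$ into $\bar\varphi$ within each block $(S,T)$. Displacements are at most $2\varepsilon(\rho_S+\rho_T)$. Write $\ell=|z_S-z_T|$.

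If $\ell>\rho_S/4$, then $\rho_S+\rho_T\le9\ell$, and therefore
$$|x_i-c|\ge\ell/2\qquad(i\in S,\ c\in T). \tag{5}$$
The displacement is then at most $36\varepsilon|x_i-c|$. These blocks require work $O(\varepsilon^qF)$.

If $\ell\le\rho_S/4$, every pair in the block satisfies $|x_i-c|\le\rho(x_i)/3$, and displacements are $O(\varepsilon\rho(x_i))$. By (2), $\bar\varphi(i,c)\le m_c/k$. So the mass to be moved is
$$\sum(\bar\varphi-\varphi)_+\le\sum(m_c/k-\varphi).$$
By Lemma 9, these blocks also require work $O(\varepsilon^qF)$. Now apply (4). □

Write $t_T=\mathrm{in}_T+\mathrm{out}_T$.

**Lemma 10.** $\sum_Tt_T\rho_T^q=O(\varepsilon^{-q}F)$.

**Proof.** Define $b_i$ and $b_c$ by
$$b_i^q=\sum_c\varphi(i,c)|x_i-c|^q,\qquad m_cb_c^q=\sum_i\varphi(i,c)|x_i-c|^q.$$
By Markov's inequality and (1), center mass more than $k/2$ lies within $2b_i$ of $x_i$. Likewise, more than $k/2$ records lie within $2b_c$ of $c$. Thus $\sigma(x_i)\le2b_i+|x_i-c|+2b_c$ for every $c$. Minkowski's inequality with weights $\varphi$ yields
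$$\sum_i\sigma(x_i)^q\le5^qF. \tag{6}$$

Call a location $u$ *tight* if $\sigma(u)\le\varepsilon\rho(u)/10$. Let $u,u'$ be tight, with $\rho(u)>0$ and $|u-u'|\le\rho(u)/2$. Their balls of radii $\sigma(u)$ and $\sigma(u')$ lie in the open ball of radius $\rho(u)$ around $u$. That open ball has fewer than $k$ records or center mass less than $k$. The two small balls must therefore meet, which gives $|u-u'|\le\varepsilon\rho(u)/4$.

Now suppose $x_i$ and $c$ are tight, $\rho(x_i)>0$, and $|x_i-c|\le\varepsilon\rho(x_i)$. By the order used in CELLS, their leaders are tight. If $z$ is the earlier leader, the other lies within $4\varepsilon\rho(z)$ of it, and hence within $\varepsilon\rho(z)/4$. So the leaders coincide.

Consequently, if $x_i\in S$ and $c\in T$ with $S\ne T$, then one of the two locations is not tight or $|x_i-c|\ge\varepsilon\rho(x_i)$. In each case, the Lipschitz property gives
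$$\rho_S+\rho_T=O\bigl((|x_i-c|+\sigma(x_i))/\varepsilon\bigr).$$
Raise this to the power $q$, sum with weights $\varphi(i,c)$, and use (6). □

**Lemma 11.** *For all cells $S,T$, we have $\mathbb Ev(S,T)\le4(t_S+t_T)/\sqrt k$.*

**Proof.** Write $f,f',v$ for the values at $(S,T)$. If $n_S\ge k$, then $v=0$ because $f'\le N'_T$. Assume $n_S<k$. Since $f$ and $N_T$ change by less than 1, (2) gives $v\le2$. We may therefore assume $t_S,t_T<\sqrt k$.

For either cell, omitting its subscript, (2) applied to the diagonal block gives
$$n(1-N/k)\le\mathrm{out},\qquad N(1-n/k)\le\mathrm{in}.$$
Also $n-\mathrm{out}=N-\mathrm{in}$. If $n>k/2$, it follows that $n,N\ge k-2t$, and we call the cell *large*. Otherwise $n,N\le2t$, and we call it *small*. There are four cases.

*Both cells are small*, possibly equal. Then $\mathbb Ev\le f\le n_SN_T/k\le4t_S/\sqrt k$.

*$S\ne T$ and $S$ is large.* Since $f'\le N_T'$, we have $v\le f'(1-n_S/k)\le2f'/\sqrt k$. Moreover, $\mathbb Ef'=f\le t_S$.

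*$S\ne T$ and $T$ is large.* Since $f'\le n_S$, we have $v\le f'(1-N'_T/k)_+\le3f'/\sqrt k$. Again $\mathbb Ef'\le t_S$.

*$S=T$ is large.* Put $a=k-n_S\le2\sqrt k$. Using $N'_S=f'+\mathrm{in}'_S$ and $f'\le n_S$,
$$v=(af'-n_S\,\mathrm{in}'_S)_+/k\le(a-\mathrm{in}'_S)_+ .$$
Because $a$ is an integer, the function $w\mapsto(a-w)_+$ is affine between consecutive integers. Hence $\mathbb Ev\le(a-\mathrm{in}_S)_+$. Inequality (2) reads $a(n_S-\mathrm{out}_S)\le n_S\,\mathrm{in}_S$, so
$$(a-\mathrm{in}_S)_+\le a\cdot\mathrm{out}_S/n_S\le4t_S/\sqrt k. \qquad □$$

**Proof** (*Lemma 6*). Only blocks with $\rho_S>0$ matter. Let $\ell=|z_S-z_T|$, and note that $\mathbb Ev(S,T)\le f(S,T)$.

If $\rho_T\le\varepsilon\rho_S$, then $\ell\ge(1-\varepsilon)\rho_S$. By (5), these blocks contribute $O(F)$ to $\mathbb EV$. They do not occur in $V'$.

Blocks with $\ell\ge\rho_S/\varepsilon$ contribute $O(\varepsilon^qF)$, again by (5).

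The remaining blocks satisfy
$$\ell<\rho_S/\varepsilon,\qquad\varepsilon\rho_S<\rho_T\le2\rho_S/\varepsilon .$$
Leaders with $\rho\ge r$ are more than $\varepsilon r$ apart, so a ball of radius $r'$ contains at most $(1+2r'/(\varepsilon r))^p$ of them. It follows that a fixed $S$, or a fixed $T$, occurs in at most $(1+4\varepsilon^{-4})^p\le\varepsilon^{-5p}$ remaining blocks. By Lemmas 11 and 10, their contribution is
$$O\Bigl(\frac{\varepsilon^{-5p-q}}{\sqrt k}\sum_Tt_T\rho_T^q\Bigr)=O\Bigl(\frac{\varepsilon^{-5p-2q}}{\sqrt k}F\Bigr).$$
Since $\sqrt k=\varepsilon^{-5p-6}$ and $q\le2$, this is $O(\varepsilon^qF)$. □

**Proof** (*Lemma 7*). *Sizes of the groups.* We first show that at least $(1-\varepsilon^2)k$ columns lie within $6\rho_T$ of $y_T$. Start at $z=z_T$. The cells meeting the closed ball of radius $\rho(z)$ around $z$ have their leaders within $2\rho(z)$ of $z$. If one of these leaders has $\rho<\rho(z)/2$, move to it and repeat. This process stops, since there are finitely many leaders.

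At the final $z$, at most $(1+8/\varepsilon)^p\le\varepsilon^2k$ cells meet the ball. Their center mass is at least $k$, and each loses less than 1 in ROUND. Their leaders lie within $4\rho_T$ of $z_T$, so their columns lie within $6\rho_T$ of $y_T$.

Thus the groups in Step 1 have at least $(1-\varepsilon^2)k$ columns. The groups in Step 2 have at least $k$ rows, since $\rho_X(x_i)\le2\rho_S$ for $i\in S$.

*Displacements.* At scale $s$, a portion of mass stays within one group and so moves at most $6s$. The positive scales are distinct powers of two. During either step, the total displacement of a portion is therefore at most 12 times the last scale at which it moves. The work of a step is at most
$$\sum_s(\text{mass moved at scale }s)\,(12s)^q. \tag{7}$$

*Step 1.* Write $\rho_i=\rho_S$ for $i\in S$. Let $e_i$ be the initial excess of row $i$, so that $V=\sum_ie_i\rho_i^q$. Row excesses never increase in this step. By Lemma 4 and (7), its work is at most
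$$2\sum_ie_i(12s_i)^q=O(\varepsilon^qV).$$

Fix $i\in S$ with $\rho_i>0$, and consider the moment just after scale $s_i$. All moves so far took place inside $D=D_{s_i}$. Hence $A_i(D)$ and the entries outside $D$ have their initial values. The set $D$ contains the columns of every cell $T$ with $\rho_T\le\varepsilon\rho_S$, so the excess outside $D$ is counted in $V'$. On each group $G$, the excess of row $i$ is
$$(A_i(G)-|G|/k)_+\le\varepsilon^2A_i(G).$$
Each column $j\in D$ satisfies $\rho(y_j)\le2s_i\le24\varepsilon\rho_i$, and therefore $|x_i-y_j|\ge\rho_i/2$. The row excesses $e_i'$ at the end of Step 1 consequently satisfy
$$\sum_ie'_i\rho_i^q\le V'+2^q\varepsilon^2\operatorname{cost}(A). \tag{8}$$

*Step 2.* Each group has at least $k$ rows, so Lemma 4 leaves no excess in it. Row $i$ is grouped by scale $s_i'$ at the latest. The final plan is therefore admissible.

The excess removed at scale $s$ belongs to rows not grouped before. These rows are still unchanged in this step and have $s_i'\ge s$. By Lemma 4 and (7), the work is at most
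$$2\sum_ie'_i(12s'_i)^q=O\Bigl(\sum_ie_i'\rho_i^q\Bigr).$$
Combine this with (8), and apply (4) to both steps. □

We turn to the dataset of Section 5. Consider one column of an admissible plan. Let $a_x\le1/k$ be its mass on satellite $x$, let $b_x$ be its mass on the crowd of $x$, and put $s=\sum_xa_x$. Define its *defect* $\psi$ as follows:

- If $s\le1/3$, the column is *light*, and $\psi=1-a_x-b_x$ for a satellite $x$ maximizing $b_x$.
- If $s>1/3$, the column is *heavy*. Choose the $2\times2$ square in $R$ whose satellites carry the most mass, and let $\psi$ be 1 minus that mass.

**Lemma 12.** *A light column costs at least $h^2s+\delta\psi/5000-3s/k$. A heavy column costs at least this amount minus $g$.*

**Proof.** For satellites $x,x'$ with parameters $(\tau,\theta)$ and $(\tau',\theta')$, direct computation gives
$$w(x,x'):=|x-\hat x'|^2-h^2\ \ge\ |\tau-\tau'|^2+\tfrac12\bigl(1-\langle u_\theta,u_{\theta'}\rangle\bigr).$$
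For $x\ne x'$, both $w(x,x')$ and $|\hat x-\hat x'|^2$ are at least $\delta$.

The cost of a column is at least its variance, which is half the mean squared distance between two independent draws. The variance equals $h^2s+T_1+T_2+T_3$, where, with sums over ordered pairs,
$$T_1=\tfrac12\sum a_xa_{x'}|x-x'|^2-h^2s^2,\qquad T_2=\sum a_xb_{x'}w(x,x'),\qquad T_3=\tfrac12\sum b_xb_{x'}|\hat x-\hat x'|^2 .$$

As $L\to\infty$, the Riemann sums
$$L^{-d}\sum_{\theta\ne0}\Bigl(1-\tfrac1d\sum_r\cos\theta_r\Bigr)^{-1}$$
converge to the mean of the summand over the torus, because its singularity has order $|\theta|^{-2}$ and $d\ge3$. For $d=3$ this mean is Watson's constant $1.516\ldots$ [20]. For larger $d$ it is no greater, by Jensen's inequality over triples of coordinates. For large $C_d$ the sum is thus at most $8/5$. It follows that, for every $x'$,
$$\sum_{x\ne x'}\frac{a_x}{w(x,x')}\le s+\frac45 .$$
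The Cauchy–Schwarz inequality gives $\sum_xa_xw(x,x')\ge(s-a_{x'})^2/(s+4/5)$. Hence
$$T_2\ge\frac{s^2(1-s)}{s+4/5}-\frac{3s}k. \tag{9}$$

*Light columns.* Here $(1-s)/(s+4/5)\ge10/17$, and $\frac{49}{50}\cdot\frac{10}{17}>h^2$. Since $T_1\ge-h^2s^2$, (9) gives $T_1+\frac{49}{50}T_2\ge-3s/k$. For the chosen $x$, we also have
$$T_2\ge\delta b_x(s-a_x),\qquad T_3\ge\tfrac\delta3(1-s-b_x).$$
If $b_x\ge1/3$, then $T_2/50+T_3\ge\delta\psi/150$. Otherwise $T_3\ge\delta/9$. The claim follows in both cases.

*Heavy columns.* Let $a_\tau\le1/4$ be the satellite mass over $\tau$, and put
$$P=\sum_\tau a_\tau(1/4-a_\tau),\qquad Q=\sum_{\|\tau-\tau'\|_\infty\ge2}a_\tau a_{\tau'} .$$
Let $\alpha_1,\dots,\alpha_4$ be the masses of the four parity classes of $\mathbb Z^2$. Let $\chi(\tau,\tau')$ be the number of coordinates in which $\tau$ and $\tau'$ differ in parity. Parseval's identity on $\mathbb Z_2^2$ gives
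$$\tfrac12\sum a_\tau a_{\tau'}\chi(\tau,\tau')\ge\tfrac34s^2-\sum_r\alpha_r^2\ge\tfrac34s^2-\sum_\tau a_\tau^2-Q .$$
Always $|\tau-\tau'|^2\ge\chi(\tau,\tau')$, with a surplus of at least 4 for pairs counted in $Q$. Therefore
$$\tfrac12\sum a_\tau a_{\tau'}|\tau-\tau'|^2\ge\tfrac34s^2-\tfrac s4+P+Q .$$

The remaining coordinates contribute $(s^2-|U|^2)/16$ to $T_1$, where $U=\sum_xa_xu_{\theta(x)}$. Since the $u_\theta$ sum to zero and $a_x\le1/k$,
$$|U|\le\sum_\tau\min(a_\tau,1/4-a_\tau)\le8P. \tag{10}$$
As $|U|\le1$, we also have $|U|^2\le8P$. So $T_1\ge-s(1-s)/4+P/2+Q-g$. Adding (9) and using $s>1/3$ gives
$$T_1+T_2\ge\frac Z{68}-g-\frac{3s}k,\qquad\text{where } Z=(1-s)+P+Q .$$

It remains to show $\psi\le64Z$, and we may assume $Z<1/64$. Round each $a_\tau$ to the nearer of $0$ and $1/4$. By (10), the rounded total differs from 1 by at most $8Z<1/4$. Hence exactly four grid points are rounded up, each with $a_\tau\ge1/8$. Since $Q<1/64$, they are pairwise at $\ell_\infty$-distance 1 and form a square. Thus $\psi\le8P\le64Z$. □

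**Proof** (*Lemma 8*). Take $K$ disjoint squares. The satellites over each form a group of $k$ records with SSE $k(1/2+1/16)=k(h^2-g)$. Every other satellite joins its crowd at cost at most $h^2$, and the remaining crowds cost nothing. This partition proves the upper bound.

Now take an optimal plan, with $H$ heavy columns and total defect $\Psi$. The satellite masses of the columns sum to $M\le kN^2/4$, so Lemma 12 gives
$$\mathrm{OPT}\ge h^2M+\delta\Psi/5000-gH-N^2. \tag{11}$$
Since $\mathrm{OPT}\le h^2M$ and $H\le3M\le kN^2$, it follows from (3) that
$$\Psi\le10^4gkN^2/\delta=k/(10^3N^2).$$

Replace each heavy column by the uniform vector on the satellites of its square. In each light column, move all mass outside its chosen satellite and crowd into that crowd. The total change in $\ell_1$-norm is at most $2\Psi$.

For a square $B$, let $z_B$ be the number of heavy columns assigned to it, divided by $k$. Put $c_\tau=\sum_{B\ni\tau}z_B$. A satellite over $\tau$ and its crowd originally had total mass $k+1$. They now have mass $c_\tau$ plus an integer. The satellite alone originally had mass 1 and now has at least $c_\tau$. There are $k/4$ satellites over each $\tau$, so
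$$\sum_\tau\operatorname{dist}(c_\tau,\mathbb Z)\le\eta,\qquad c_\tau\le1+\eta,\qquad\text{where }\eta=\frac{8\Psi}k\le\frac1{100N^2}.$$

Index squares by their lower left corners, and extend $z$ and $c$ by zero. The definition of $c$ inverts to
$$z_{(a,b)}=\sum_{a'\le a,\ b'\le b}(-1)^{a-a'+b-b'}c_{(a',b')} .$$
Each $z_B$ is therefore within $\eta$ of a nonnegative integer. At any grid point these integers sum to at most $1+5\eta<2$, so they describe disjoint squares. Hence
$$H/k=\sum_Bz_B\le K+N^2\eta\le K+1/100 .$$
Substituting in (11) and using $N^2\le gk/8$ gives the lower bound. □
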